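# A Short Convergence Proof for Cross Decomposition in STDMA Wireless Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the cross decomposition method of Soldati, Johansson and Johansson, which builds a spatial-reuse TDMA schedule one time slot at a time from equilibrium link prices. We give a short, self-contained proof that it converges to the optimal network utility. Like the original analysis, the proof assumes differentiable utilities, a routing matrix of full row rank, exact solution of the scheduling subproblem and a sufficiently small positive floor on the average link rates. It does not assume that all links are bottlenecks, and it uses no sensitivity analysis of the flow control problem. The idea is to exhibit one feasible end-to-end rate vector for each augmented schedule. A separate counting argument shows that the floor can be removed, with the other assumptions unchanged. Two examples show that neither the rank condition nor differentiability can simply be deleted.

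**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design; G.1.6 [Numerical Analysis]: Optimization.

**General Terms:** Algorithms, Theory.

**Keywords:** Cross decomposition, network utility maximization, transmission scheduling, conditional gradient method.

## 1. INTRODUCTION

In a multi-hop wireless network, the transmission schedule determines the link capacities, and congestion control divides these capacities among end-to-end flows. Network utility maximization [6, 8] treats the two decisions as one optimization problem. For spatial-reuse TDMA (STDMA) networks, Soldati, Johansson and Johansson [11] proposed to solve it by alternation: let the flow control settle, append the time slot with the largest price-weighted throughput, and repeat. Their main theorem [11, Theorem 4.1] says that the resulting utility tends to the optimum. A journal account appears in [12]; our comparisons refer to the text of [11].

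The original proof views the scheme as a conditional gradient method [5] for the optimal value $\nu(c)$ of the flow control problem with capacities $c$. Most of the effort goes into the regularity of $\nu$. The link prices are shown to be bounded and unique, Danskin's theorem identifies them with the gradient of $\nu$, and the implicit function theorem gives their continuity. Convergence is then quoted from Dunn and Harshbarger [4].

The conditional gradient part is now well understood. Xu [14, Theorem 3.3] gives a short proof for objectives with uniformly continuous gradient. Neely [9] gives a telescoping proof, with error $O(\log k/k)$, for running averages and Lipschitz gradients, in a model where utility is an explicit function of the link rates. Earlier asymptotic analyses of such single-hop schedulers include [7, 13]. Objectives that are singular on the boundary have been treated by adapting or rejecting steps [3, 15], which Algorithm 1 below does not do.

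The shortest proof that we can assemble from earlier work still has two stages. First, one identifies the prices with the supergradients of $\nu$, proves that they are unique, and deduces from [10, Theorems 25.1 and 25.5] that $\nu$ is continuously differentiable. Second, one runs the argument of [14] on $\nu$.

This paper removes the first stage without lengthening the second. A right inverse of the routing matrix converts the new time slot into a vector of signed end-to-end rates. Averaging this vector with the current rates gives a feasible point for the next flow control problem, and the utility of that point is already large enough. The final recursion is the standard one of [4, 9, 14], and restoring feasibility by a right inverse is a familiar device in perturbation analysis [2]. Our contribution is to combine them so that no regularity of $\nu$ or of the prices is needed. We also prove, under the same differentiability, rank and exact-scheduling assumptions, that the floor on the link rates is unnecessary. This was suggested in [11] on the evidence of simulations.

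Section 2 fixes the model and Section 3 states the two optimization problems. Section 4 presents the algorithm and the results, Section 5 gives the examples and Section 6 concludes. Appendix A contains the whole proof of the convergence theorem. Appendix B, which is not needed for that proof, removes the floor.

## 2. NETWORK MODEL

### 2.1 Routes and utilities

The network has $L$ links and $P$ source-destination pairs. The routing matrix $R\in\{0,1\}^{L\times P}$ has $r_{lp}=1$ when the route of pair $p$ uses link $l$, and every route uses at least one link. End-to-end rates $s\succ0$ are feasible for capacities $c$ when $Rs\preceq c$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

Pair $p$ has an increasing concave utility $u_p:(0,\infty)\to\mathbb R$ with $u_p(x)\to-\infty$ as $x\to0^+$. We write $U(s)=\sum_p u_p(s_p)$. As in the appendix of [11], the utilities are differentiable. Each $u_p'$ is then continuous, since it is monotone and has the intermediate value property. Strict concavity is assumed in [11] but is not needed here.

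### 2.2 Achievable link rates

A transmission group is a set of links that can be active in the same slot. The rate region $\mathcal C$ is the convex hull of the link-rate vectors of these groups. We use only that $\mathcal C\subset[0,M]^L$ is compact and convex, for some $M>0$, and that it contains a strictly positive vector.

## 3. CONGESTION CONTROL AND SCHEDULING

### 3.1 Flow control for a fixed schedule

For $c\succ0$, the flow control problem has the value

$$\nu(c)=\max\{U(s)\mid Rs\preceq c,\ s\succ0\}. \tag{1}$$

The maximum is attained, because the feasible rates are bounded and $U$ tends to $-\infty$ when one of them tends to zero. An *equilibrium* consists of a maximizer $s$ and link prices $\lambda$ with

$$\lambda\succeq0,\qquad \nabla U(s)=R^T\lambda,\qquad \lambda^T(c-Rs)=0. \tag{2}$$

These are the Karush-Kuhn-Tucker conditions, and such prices exist because the constraints are linear [1].

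### 3.2 The cross-layer problem

Optimizing over the schedule as well gives

$$u^\star=\max\{U(s)\mid Rs\preceq c,\ s\succ0,\ c\in\mathcal C\}. \tag{3}$$

This maximum is attained for the same reason, and we fix an optimal pair $(s^\star,c^\star)$. If $R$ has full row rank, then it has no zero row, so $c^\star\succeq Rs^\star\succ0$.

## 4. CROSS DECOMPOSITION

### 4.1 The algorithm

Let $\bar c^{(k)}$ be the average link-rate vector of a schedule with $k$ equal slots. Appending a slot with rates $c^{(k+1)}$ gives

$$\bar c^{(k+1)}=\frac{k\bar c^{(k)}+c^{(k+1)}}{k+1}. \tag{4}$$

Given prices $\lambda^{(k)}$, the plain scheduling subproblem is

$$\text{maximize } (\lambda^{(k)})^Tc\quad\text{subject to } c\in\mathcal C. \tag{5}$$

The version analyzed in [11] also keeps the average rates above a floor $\rho>0$:

$$\text{maximize } (\lambda^{(k)})^Tc\quad\text{subject to } c\in\mathcal C,\quad \frac{k\bar c^{(k)}+c}{k+1}\succeq\rho\mathbf 1. \tag{6}$$

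> **Algorithm 1** Cross decomposition [11]
>
> Start from $k_0\ge1$ slots with $\bar c^{(k_0)}\in\mathcal C$ and $\bar c^{(k_0)}\succ0$. For $k=k_0,k_0+1,\dots$:
>
> 1. Find an equilibrium $(s^{(k)},\lambda^{(k)})$ of (1) for $c=\bar c^{(k)}$.
> 2. Let $c^{(k+1)}$ be an exact solution of (6).
> 3. Form $\bar c^{(k+1)}$ by (4).

Whenever a step has several solutions, any of them may be chosen.

### 4.2 Convergence

**THEOREM 4.1.** *In the model of Section 2, let $R$ have full row rank, and let $\rho>0$ be small enough that $\bar c^{(k_0)}\succeq\rho\mathbf 1$ and $c^\star\succeq\rho\mathbf 1$. Then every run of Algorithm 1 satisfies*

$$\lim_{k\to\infty}\nu(\bar c^{(k)})=u^\star .$$

*If each $u_p'$ is also locally Lipschitz on $(0,\infty)$, as it is for logarithmic utilities, then $u^\star-\nu(\bar c^{(k)})=O(\log k/k)$.*

PROOF. See Appendix A. □

This contains Theorem 4.1 of [11]. The appendix of that paper assumes full row rank and exact scheduling, and it differentiates the utilities. It further assumes that every link is a bottleneck, which we do not. The condition on $\rho$ makes explicit the small floor intended there. It is unavoidable: if the utilities converge to $u^\star$, then any cluster point of $(s^{(k)},\bar c^{(k)})$ is an optimal pair that meets the floor.

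The simulations in [11] use (5) in place of (6). The next result covers that choice.

**THEOREM 4.2.** *In the model of Section 2, let $R$ have full row rank, and run Algorithm 1 with (5) in place of (6). Then there is a $\rho_0>0$, depending only on the network, the utilities and the initial schedule, such that $\bar c^{(k)}\succeq\rho_0\mathbf 1$ for all $k\ge k_0$. Moreover $\nu(\bar c^{(k)})\to u^\star$, with error $O(\log k/k)$ if each $u_p'$ is locally Lipschitz on $(0,\infty)$.*

PROOF. See Appendix B. □

## 5. EXAMPLES

Conditional gradient methods can stall on nonsmooth objectives; see Nesterov's example, reproduced in [14, Example 3.6]. We show that the same happens here if either the rank condition or differentiability is deleted.

In both examples, active links have unit rate, and links conflict exactly when they share a node. Both runs keep $\bar c^{(k)}\succeq\frac15\mathbf 1$, so they are valid for (5) and also for (6) with any $\rho\le\frac15$.

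### 5.1 A routing matrix without full row rank

Let one flow with logarithmic utility cross three links in a line. Then $\nu(c)=\log\min_l c_l$. Alternating the groups $\{1,3\}$ and $\{2\}$ attains $u^\star=\log\frac12$.

Start with one slot for each link. At every step, choose a link $l$ with the smallest average rate. Pricing it at $1/\bar c_l^{(k)}$ and the other links at zero satisfies (2), and activating $l$ alone then solves (5). This run serves the links in turn, so $\nu(\bar c^{(k)})\to\log\frac13<u^\star$.

### 5.2 Utilities with a kink

Take a ring of six links with $R=I$, so that every link is a bottleneck. Put $X=\{1,4\}$, $Y=\{2,5\}$ and $Z=\{3,6\}$, and let

$$u_l(x)=\log x+m_l\min\{x,\tfrac13\},$$

where $m_l=8$ on $Y$ and $m_l=4$ elsewhere. These utilities are increasing and strictly concave. The equilibrium prices are now the supergradients of $u_l$ at $\bar c_l^{(k)}$.

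The maximal groups are $X$, $Y$, $Z$, $\{1,3,5\}$ and $\{2,4,6\}$, and the last two contain one link from each of $X,Y,Z$. Hence, when prices are constant on each of these three classes, a class solves (5) if its price exceeds the sum of the other two.

Start with the slots $X,Y,Z$. The following choices repeat this cycle forever.

- At $k=3j$ all averages equal $\frac13$. The prices $(\lambda_X,\lambda_Y,\lambda_Z)=(7,3,3)$ are valid and select $X$.
- At $k=3j+1$ we have $\lambda_X<3$ and $\lambda_Y=\lambda_Z+4$, which selects $Y$.
- At $k=3j+2$ we have $\lambda_X,\lambda_Y<3$ and $\lambda_Z>7$, which selects $Z$.

Thus $\bar c^{(k)}\to\frac13\mathbf 1$. This limit is not optimal, since $\frac12\mathbf 1\in\mathcal C$.

## 6. CONCLUSIONS

For differentiable utilities, a routing matrix of full row rank and exact scheduling, convergence of cross decomposition follows from one feasible trial point, two tangent inequalities and a telescoping sum. The bottleneck assumption and the regularity theory of the link prices are not needed, and a separate argument also removes the floor. The analysis concerns schedules that grow indefinitely. It does not cover the heuristic distributed schedulers or the rolling horizon scheme of [11].

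## 7. REFERENCES

[1] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 1999.

[2] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[3] A. Carderera, M. Besançon, and S. Pokutta. Scalable Frank-Wolfe on generalized self-concordant functions via simple steps. arXiv:2105.13913.

[4] J. C. Dunn and S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *Journal of Mathematical Analysis and Applications*, 62:432–444, 1978.

[5] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[6] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49(3):237–252, 1998.

[7] H. J. Kushner and P. A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. on Wireless Communications*, 3(4):1250–1259, 2004.

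[8] S. H. Low and D. E. Lapsley. Optimization flow control I: Basic algorithm and convergence. *IEEE/ACM Trans. on Networking*, 7(6):861–874, 1999.

[9] M. J. Neely. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. on Networking*, 27(3):904–917, 2019. Preprint: arXiv:1710.01342.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] P. Soldati, B. Johansson, and M. Johansson. Proportionally fair allocation of end-to-end bandwidth in STDMA wireless networks. In *Proc. of ACM MobiHoc*, Florence, Italy, May 2006.

[12] P. Soldati, B. Johansson, and M. Johansson. Distributed cross-layer coordination of congestion control and resource allocation in S-TDMA wireless networks. *Wireless Networks*, doi:10.1007/s11276-007-0046-5.

[13] A. L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 53(1):12–25, 2005.

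[14] H.-K. Xu. Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces. arXiv:1710.07367.

[15] R. Zhao and R. M. Freund. Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999.

## APPENDIX

### A. Convergence of Algorithm 1

We use only two properties of the scheduling step. For all $k\ge k_0$,

$$\bar c^{(k)}\succeq\rho\mathbf 1,\qquad (\lambda^{(k)})^Tc^{(k+1)}\ge(\lambda^{(k)})^Tc^\star. \tag{7}$$

The first is enforced by (6). The second holds because $c^\star$ is feasible in (6): both $\bar c^{(k)}$ and $c^\star$ meet the floor, so their weighted average does too.

PROOF OF THEOREM 4.1. Put $\Delta_k=u^\star-\nu(\bar c^{(k)})=u^\star-U(s^{(k)})\ge0$.

The rates $(\rho/P)\mathbf 1$ are feasible at every step, so $U(s^{(k)})$ is bounded below. Since $s^{(k)}\preceq M\mathbf 1$, each term $u_p(s_p^{(k)})$ is then bounded below as well. As $u_p\to-\infty$ at zero, all $s^{(k)}$ lie in a box $[a,M]^P$ with $a>0$.

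Fix a matrix $B$ with $RB=I$. At step $k$, write $s=s^{(k)}$ and $\lambda=\lambda^{(k)}$, and define

$$w=Bc^{(k+1)},\qquad z=\frac{ks+w}{k+1}.$$

By (4), $Rz\preceq\bar c^{(k+1)}$. The vector $w$ may have negative entries, but it is bounded uniformly in $k$, so $z-s=O(1/k)$. Hence, for all $k$ from some $K$ on, $z$ lies in $[a/2,2M]^P$ and is feasible for the next flow control problem. Since $\nabla U$ is uniformly continuous on this box,

$$\varepsilon_k:=\bigl|(\nabla U(z)-\nabla U(s))^T(w-s)\bigr|\to0 .$$

By $\nabla U(s)=R^T\lambda$, (7) and $\lambda\succeq0$,

$$\nabla U(s)^Tw=\lambda^Tc^{(k+1)}\ge\lambda^Tc^\star\ge\lambda^TRs^\star=\nabla U(s)^Ts^\star. \tag{8}$$

Therefore, for $k\ge K$,

$$\begin{aligned}
(k+1)(\Delta_k-\Delta_{k+1})&\ge(k+1)\bigl(U(z)-U(s)\bigr)&&\text{(feasibility of } z)\\
&\ge\nabla U(z)^T(w-s)&&\text{(concavity at } z)\\
&\ge\nabla U(s)^T(s^\star-s)-\varepsilon_k&&\text{(by (8))}\\
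&\ge\Delta_k-\varepsilon_k&&\text{(concavity at } s).
\end{aligned}$$

That is, $(k+1)\Delta_{k+1}\le k\Delta_k+\varepsilon_k$. Summing gives

$$0\le\Delta_n\le\frac1n\Bigl(K\Delta_K+\sum_{k=K}^{n-1}\varepsilon_k\Bigr)\longrightarrow0 .$$

If each $u_p'$ is locally Lipschitz, then $\varepsilon_k=O(1/k)$, and the same bound is $O(\log n/n)$. □

### B. Removing the floor

PROOF OF THEOREM 4.2. The second property in (7) is immediate from (5). It therefore suffices to prove the first for some $\rho_0>0$, after which Appendix A applies unchanged.

By (4),

$$\bar c^{(n)}\succeq\frac kn\,\bar c^{(k)}\qquad(k_0\le k\le n). \tag{9}$$

In particular all averages are positive, so the run is well defined. Set

$$\beta=\min_l\bar c_l^{(k_0)},\qquad\delta=\frac{\beta}{8L},\qquad\Lambda=\max_pu_p'(\delta/P).$$

Call link $l$ *low* at step $k$ if $\bar c_l^{(k)}\le\delta$. Let $y_k$ be the sum of $c_l^{(k+1)}$ over the links that are low at step $k$.

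*Many steps give little rate to low links.* Fix $n\ge n_0:=\max\{2k_0,\ 2+8LM/\beta\}$. If $j<n$ is the last step before $n$ at which link $l$ is low, then $l$ contributes at most

$$j\bar c_l^{(j)}+c_l^{(j+1)}\le\delta n+M$$

to $y_{k_0}+\dots+y_{n-1}$. A link that is not low at any of these steps contributes nothing. Thus

$$\sum_{k=k_0}^{n-1}y_k\le\frac{\beta n}{8}+LM\le\frac{\beta(n-1)}4 .$$

The interval $[n/2,n)$ contains at least $(n-1)/2$ integers, so one of them, say $k$, has $y_k\le\beta/2$.

*At such a step the prices are bounded.* Write $s=s^{(k)}$ and $\lambda=\lambda^{(k)}$. Suppose that $l$ is not low and $\lambda_l>0$. By (2), $(Rs)_l=\bar c_l^{(k)}>\delta$, so some pair $p$ using $l$ has $s_p\ge\delta/P$. Then

$$\lambda_l\le(R^T\lambda)_p=u_p'(s_p)\le\Lambda .$$

Hence every link that is not low has price at most $\Lambda$. Comparing $c^{(k+1)}$ with the feasible point $\bar c^{(k_0)}$ in (5) gives

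$$\beta\|\lambda\|_1\le\lambda^T\bar c^{(k_0)}\le\lambda^Tc^{(k+1)}\le\frac\beta2\|\lambda\|_1+LM\Lambda .$$

It follows that $u_p'(s_p)\le\|\lambda\|_1\le2LM\Lambda/\beta$ for every $p$.

*Bounded prices give a floor.* Since $u_p$ is concave and tends to $-\infty$ at zero, $u_p'(x)\to\infty$ as $x\to0^+$. Thus $s\succeq\eta\mathbf 1$ for some $\eta>0$ that depends neither on $n$ nor on the choices made in the run. As $R$ has no zero row, $\bar c^{(k)}\succeq Rs\succeq\eta\mathbf 1$, and (9) gives $\bar c^{(n)}\succeq(\eta/2)\mathbf 1$.

For $k_0\le n<n_0$, (9) gives $\bar c^{(n)}\succeq(k_0\beta/n_0)\mathbf 1$. We may therefore take $\rho_0=\min\{\eta/2,\ k_0\beta/n_0\}$. □
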